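\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{The Stochastic Blockmodel Is the Hardest Distribution-Free Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distribution-Free Model (DFM) specifies the expected edge weights of a network and leaves their distribution open. This paper determines what that freedom costs. Suppose that the second moment of each weight is bounded by a known affine function of its mean, for instance by a constant. Then, for every network size, parameter space and target, the minimax squared-error risk over all such distributions is exactly the minimax risk in a Bernoulli stochastic blockmodel. The weights may be heavy-tailed, differently distributed and sequentially dependent. The error probability of any discrete decision, such as exact recovery or choosing the number of communities, grows by at most a factor of 2, which is sharp. The expected misclassification rate grows by at most a factor of 6. For planted partitions with arbitrary variance bounds, we also give a polynomial-time estimator that reaches the accuracy of belief propagation above the Kesten--Stigum threshold. With two communities, it comes arbitrarily close to the asymptotic minimax risk.
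\end{abstract}

\section{Introduction}
The limits of community detection are known in detail for the Stochastic Blockmodel (SBM) \cite{SBM}. They include the threshold for exact recovery \cite{AS}, the optimal rates for misclassification \cite{ZZ} and for estimating edge probabilities \cite{GLZ}, and the optimal accuracy for two communities at a constant signal-to-noise ratio \cite{DAM,MNS16,YP}. See \cite{Abbe} for a survey.

For weighted networks, sharp results usually assume that all weights in a block have the same distribution, which is either known or regular enough to be learned \cite{JL,XJL}. Qing \cite{Qing} proposed the Distribution-Free Model (DFM), which keeps only the block structure of the expectation, $\E A=\rho ZPZ^\top$. That paper bounds the error of spectral clustering in terms of the largest variance and the largest deviation of a weight. It gives no lower bound, and it leaves open exact recovery and the estimation of the number of communities.

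Behind these problems is a general question: how much of SBM theory survives when only two moments of the weights are controlled? Truncating the weights does not settle it, because a rare large value may be an outlier in one network and may carry the whole signal in another. We answer the question for all estimation problems at once. The contributions are the following.

(i) Every SBM estimator has an extension to weighted networks whose worst mean squared error, over all distributions with the same means and no larger variances, equals its error under SBM (Theorem \ref{main}). The identity holds at every parameter value and every $n$. Two-point distributions are the only ones that are least favorable in this sense (Proposition \ref{unique}).

(ii) Error probabilities transfer with the sharp factor 2, and misclassification rates with the factor 6 (Theorem \ref{discrete}). So exact recovery, and consistent estimation of the number of communities, are possible for the whole distribution-free class exactly when they are possible under the corresponding SBM.

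(iii) The general extension takes exponential time. For planted partitions we construct a polynomial-time estimator that attains the accuracy of belief propagation uniformly over the class. For two communities this is the minimax accuracy (Theorem \ref{efficient}).

(iv) The results in (i) and (ii) extend to noisy weights and missing edges (Corollary \ref{missing}).

\textbf{\textit{Notations.}}
Write $[m]=\{1,\ldots,m\}$, and let $\mathcal E$ be the set of unordered pairs of distinct nodes in $[n]$. A network is an array $A=(A_e)_{e\in\mathcal E}$; diagonal entries are ignored. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The order on quadratic forms is $\preceq$, and $\odot$ is the entrywise product. A polynomial is \emph{multilinear} if it is affine in each variable. For $h:[K]\to\R$, put $\bar h=K^{-1}\sum_k h(k)$ and $h^\circ=h-\bar h$.

\section{The distribution-free class}
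Let $\ell(i)\in[K]$ be the community of node $i$, let $Z\in\{0,1\}^{n\times K}$ be the membership matrix, and let $P$ be a symmetric $K\times K$ matrix. In DFM the weights are independent with mean $\Omega=\rho ZPZ^\top$. We allow any mean array, which covers degree correction and mixed membership, and we also allow some dependence.

\begin{Definition}
For arrays $\Omega$ and $V\ge0$, let $\mathcal D(\Omega,V)$ be the set of laws $\mathcal F$ of $A$ for which the pairs can be listed as $e_1,e_2,\ldots$ so that, almost surely for each $j$,
\[
\E[A_{e_j}\mid A_{e_1},\ldots,A_{e_{j-1}}]=\Omega_{e_j},\qquad
\Var(A_{e_j}\mid A_{e_1},\ldots,A_{e_{j-1}})\le V_{e_j}.
\]
For $a<b$ and $\Omega\in[a,b]^{\mathcal E}$, write $\mathcal D_{a,b}(\Omega)$ for this class with $V_e=(b-\Omega_e)(\Omega_e-a)$.
\end{Definition}

The order of the pairs is unknown to the statistician. All our lower bounds use independent weights, so every result also holds if the class is restricted to them. For independent weights, the variance condition in $\mathcal D_{a,b}(\Omega)$ reads
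\begin{equation}\label{affine}
\E A_e^2\le(a+b)\,\E A_e-ab .
\end{equation}
Every affine bound on the second moment that admits a nonconstant weight has this form. The weights themselves need not lie in $[a,b]$. We take $a$ and $b$ as known, while $K$, $P$, $\rho$ and $\mathcal F$ may all be unknown.

\begin{Definition}
The \emph{two-point network} with mean $\Omega$ is the array $Y$ with independent entries in $\{a,b\}$ and $\mathbb P(Y_e=b)=(\Omega_e-a)/(b-a)$.
\end{Definition}

Since $\Var(Y_e)=(b-\Omega_e)(\Omega_e-a)$, the law of $Y$ belongs to $\mathcal D_{a,b}(\Omega)$. When $\Omega=\rho ZPZ^\top$, the array $(Y-a)/(b-a)$ is an SBM with edge probabilities $(\rho P(k,l)-a)/(b-a)$. We will show that this member of the class is the hardest one. The closest earlier work is as follows.
\begin{itemize}
\item Hodges and Lehmann \cite{HL} showed that Bernoulli laws are least favorable for estimating the mean of a variable in $[0,1]$. Their minimax estimator is linear. Our targets are arbitrary, and our estimators are multilinear.
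\item Two-point laws minimize relative entropy under moment constraints \cite{NS}. The binary symmetric channel is the noisiest symmetric binary-input channel with a given $\chi^2$-capacity \cite{RP}, and the less-noisy order tensorizes; see \cite{MP,PW}. These facts suggested Theorem \ref{main}. They compare known distributions, whereas we need one estimator for all unknown ones. Kunisky \cite{Kun} found that Bernoulli is the hardest of the exponential families with quadratic variance function for low-degree testing.
\item Ding, Hopkins and Steurer \cite{DHS} observed that sums over self-avoiding walks are multilinear and so need only two moments. With them they obtained positive correlation with a rank-one spike down to the Gaussian threshold, and they asked for the optimal accuracy. Theorem \ref{efficient} gives it for sign vectors under matrix squared error.
\item Montanari and Wein \cite{MW} showed that tree polynomials reproduce approximate message passing (AMP) when the prior has nonzero mean. Zhang \cite{Zhang} treated a centered Gaussian prior, where linear iterations suffice. Both works assume Gaussian noise. Symmetric communities require both a start without prior information and nonlinear iterations.
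\end{itemize}

The next two sections answer three questions.
\begin{itemize}
\item[Q (1)] Which mean squared errors can be guaranteed over the whole class?
\item[Q (2)] What can be guaranteed for discrete outputs, such as a partition or the value of $K$?
\item[Q (3)] Can the optimal accuracy be reached in polynomial time?
\end{itemize}

\section{Method: multilinear extension}
We start from the oracle case, in which the two-point network $Y$ is observed and an estimator $\delta:\{a,b\}^{\mathcal E}\to\R^m$ is available. Its expectation is a multilinear function of $\Omega$, namely $\E\,\delta(Y)=\tilde\delta(\Omega)$, where
\begin{equation}\label{ext}
\tilde\delta(x)=\sum_{y\in\{a,b\}^{\mathcal E}}\delta(y)
\prod_{e:\,y_e=b}\frac{x_e-a}{b-a}\prod_{e:\,y_e=a}\frac{b-x_e}{b-a}.
\end{equation}
In the real case we evaluate this polynomial at the observed weights $A$. We do so even when $A$ lies outside $[a,b]^{\mathcal E}$ and some of the products in (\ref{ext}) are negative. The next lemma explains why this works.

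\begin{Lemma}\label{compare}
Let the law of $A$ belong to $\mathcal D(\Omega,V)$. Let $Y$ be any array of independent entries with means $\Omega$ and variances exactly $V$. For every multilinear $f:\R^{\mathcal E}\to\R^m$ and every $g\in\R^m$,
\[
\E\|f(A)-g\|^2\le\E\|f(Y)-g\|^2 .
\]
\end{Lemma}

An estimation problem is any set $\mathcal P$ of pairs $(\Omega,g)$, where $\Omega\in[a,b]^{\mathcal E}$ and $g\in\R^m$ is the target. For example, $g$ may be $ZZ^\top$, $\Omega$ or $K$.

\begin{Theorem}\label{main}
For every $\delta$, every $\Omega\in[a,b]^{\mathcal E}$ and every $g\in\R^m$, with $Y$ the two-point network,
\[
\sup_{\mathcal F\in\mathcal D_{a,b}(\Omega)}\E_{\mathcal F}\|\tilde\delta(A)-g\|^2=\E_\Omega\|\delta(Y)-g\|^2 .
\]
Consequently, for any problem $\mathcal P$ and any function $r$ on $\mathcal P$, some estimator has risk at most $r$ over the distribution-free class if and only if some estimator has risk at most $r$ for the two-point network. In particular,
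\[
\inf_{\hat g}\ \sup_{(\Omega,g)\in\mathcal P}\ \sup_{\mathcal F\in\mathcal D_{a,b}(\Omega)}\E_{\mathcal F}\|\hat g(A)-g\|^2
=\inf_{\delta}\ \sup_{(\Omega,g)\in\mathcal P}\E_\Omega\|\delta(Y)-g\|^2 .
\]
The same equality holds when the supremum over $\mathcal P$ is replaced by an average under a prior.
\end{Theorem}

We turn to Q (2). Let $\mathcal G$ be a finite set of decisions. A loss on $\mathcal G$ is of \emph{negative type} if $\mathcal L(u,g)=\|\varphi(u)-\varphi(g)\|^2$ for some map $\varphi$ into a Euclidean space. The $0$--$1$ loss is an example. The following lemma rounds a vector to a random decision.

\begin{Lemma}\label{round}
For each vector $x$ there is a probability $p_x$ on $\mathcal G$, measurable in $x$, such that
\[
\sum_{u\in\mathcal G}p_x(u)\,\mathcal L(u,g)\le2\|x-\varphi(g)\|^2\qquad\text{for all }g\in\mathcal G .
\]
\end{Lemma}

For partitions $z,z'$ of $[n]$, let $\err(z,z')$ be the fraction of nodes misclassified under the best matching of their classes. The partitions may have any numbers and sizes of classes.

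\begin{Lemma}\label{embed}
There is a loss $\mathcal L$ of negative type on the partitions of $[n]$ with $\err\le\mathcal L\le3\,\err$.
\end{Lemma}

\begin{algorithm}[ht]
\caption{\textbf{Transfer of an SBM decision rule}}\label{alg}
\begin{algorithmic}[1]
\Require The weights $A$, the numbers $a<b$, the map $\varphi$, and a possibly randomized rule $\delta$ from $\{a,b\}^{\mathcal E}$ to $\mathcal G$.
\Ensure A decision $\hat g\in\mathcal G$.
\State Set $f(y)=\E\,\varphi(\delta(y))$ for $y\in\{a,b\}^{\mathcal E}$.
\State Compute $x=\tilde f(A)$ by (\ref{ext}).
\State Draw $\hat g$ from $p_x$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{discrete}
For every $\Omega\in[a,b]^{\mathcal E}$, $g\in\mathcal G$ and $\mathcal F\in\mathcal D_{a,b}(\Omega)$, Algorithm \ref{alg} satisfies
\[
\E_{\mathcal F}\,\mathcal L(\hat g,g)\le2\,\E_\Omega\,\mathcal L(\delta(Y),g).
\]
Suitable choices of $\varphi$ give two special cases.
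\begin{itemize}
\item Case (I): $\mathbb P_{\mathcal F}(\hat g\ne g)\le2\,\mathbb P_\Omega(\delta(Y)\ne g)$. No method achieves a smaller constant for all problems.
\item Case (II): if $\mathcal G$ is a set of partitions, then $\E_{\mathcal F}\,\err(\hat g,g)\le6\,\E_\Omega\,\err(\delta(Y),g)$.
\end{itemize}
\end{Theorem}

The two-point network belongs to the class, so its lower bounds apply to the class as well. Take $g$ in Case (I) to be the partition, or the number of communities. On any sequence of parameter spaces, $g$ can then be recovered with probability tending to one, uniformly over the class, if and only if this is possible under the corresponding SBM. Case (II) preserves misclassification bounds such as that of \cite{ZZ}, including any prefactor, up to a constant.

No other family can take the place of the two-point laws, even for a single edge.

\begin{Proposition}\label{unique}
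Let $\mathcal F_0,\mathcal F_1$ be laws on $\R$ with distinct means and finite variances. Consider estimating $j\in\{0,1\}$ under squared error from one draw of $\mathcal F_j$. Suppose that, for every prior, the Bayes risk is maximal among pairs of laws with these means and variances. Then $\mathcal F_0$ and $\mathcal F_1$ are supported on a common set of two points.
\end{Proposition}

\begin{Example}[Counts and sparse weights]
Take $a=0$ and $b=\gamma$, so that (\ref{affine}) reads $\E A_e^2\le\gamma\,\E A_e$. This covers all weights in $[0,\gamma]$. If $0\le\Omega\le\rho$, it covers Poisson and Binomial weights with $\gamma=1+\rho$, and Exponential weights with $\gamma=2\rho$. The hardest member is the SBM with edge probabilities $\Omega/\gamma$.

Let the labels be i.i.d.\ with a positive probability vector $\pi$, fix $P$ with positive entries, and let $\rho=\gamma\log(n)/n$. Put
\[
D_+=\min_{k\ne l}\max_{0\le t\le1}\sum_j\pi_j\big[tP(k,j)+(1-t)P(l,j)-P(k,j)^tP(l,j)^{1-t}\big].
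\]
Under SBM, exact recovery is possible if $D_+>1$ and impossible if $D_+<1$ \cite{AS}. By Case (I), this is also the distribution-free threshold.
\end{Example}

\begin{Example}[Bounded second moment]
Take $b=-a=\sigma$, so that (\ref{affine}) reads $\E A_e^2\le\sigma^2$. This covers Normal weights and heavy-tailed weights of either sign. The hardest member is the signed network of \cite[Example 7]{Qing}, scaled by $\sigma$. Under SBM with $K$ communities, the minimax mean squared error per entry for the edge probabilities has order $K^2/n^2+\log(K)/n$ \cite{GLZ}. By Theorem \ref{main}, the distribution-free minimax error for $\Omega$ is exactly $4\sigma^2$ times the SBM value.
\end{Example}

\begin{Example}[Two means with arbitrary variances]\label{twomeans}
Suppose that the means take two distinct values $\mu_{\rm in},\mu_{\rm out}$, with variance bounds $v_{\rm in},v_{\rm out}$. Let $Q$ be the monic quadratic with $Q(\mu_{\rm in})=-v_{\rm in}$ and $Q(\mu_{\rm out})=-v_{\rm out}$. It has real roots $a<b$ that enclose both means, and the class is exactly $\mathcal D_{a,b}(\Omega)$. Thus the affine form of (\ref{affine}) is no restriction for planted partitions.
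\end{Example}

\begin{Remark}
A bound that is not affine can be placed between two affine bounds. For instance, if $|\Omega_e|\le\rho\le\sigma$, then the class $\Var(A_e)\le\sigma^2$ lies between the classes $\E A_e^2\le\sigma^2$ and $\E A_e^2\le\sigma^2+\rho^2$. Theorem \ref{main} places its minimax risk between those of two signed networks.
\end{Remark}

\section{A polynomial-time method}
For Q (3), we use Example \ref{twomeans} with known parameters, $v_{\rm in},v_{\rm out}>0$, and i.i.d.\ uniform labels in $[K]$. The subscripts refer to pairs within and between communities. Put $\bar\mu=(\mu_{\rm in}+(K-1)\mu_{\rm out})/K$, define $\bar v$ in the same way, and set
\[
s=\frac{n(\mu_{\rm in}-\mu_{\rm out})^2}{K^2\bar v},\qquad
\theta=\frac{v_{\rm in}-v_{\rm out}}{K\bar v}\in\Big(-\frac1{K-1},1\Big).
\]
We keep $K$, $s$ and $\theta$ fixed as $n\to\infty$. The Kesten--Stigum threshold is $s=1$.

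Let $X(k,l)=K\mathbf 1\{k=l\}-1$ and $X_{ij}=X(\ell(i),\ell(j))$. Given the labels, the law of the normalized array $B=K(A-\bar\mu)/(\mu_{\rm in}-\mu_{\rm out})$ belongs to
\begin{equation}\label{class}
\mathcal D\Big((X_e)_e,\ \big(\tfrac ns(1+\theta X_e)\big)_e\Big).
\end{equation}
The risk of an estimator $\hat X$ is
\[
\mathcal R_n(\hat X)=\sup\ \frac1{(K-1)|\mathcal E|}\sum_{e\in\mathcal E}\E(\hat X_e-X_e)^2 .
\]
The supremum chooses a law in (\ref{class}) for each labeling. The zero estimator has risk 1.

\begin{Remark}
For $B$, the quadratic in Example \ref{twomeans} is $(x+1)(x-K+1)-\frac ns(1+\theta x)$. If $\theta=0$, the hardest member is a dense SBM. If $\theta\ne0$, the roots are $-1/\theta+O(1/n)$ and $n\theta/s+O(1)$. The hardest member is then a sparse SBM, whose average degree tends to $d=s/\theta^2$.
\end{Remark}

We next recall the accuracy of belief propagation. Choose $\xi_1,\ldots,\xi_K\in\R^{K-1}$ with $\langle\xi_k,\xi_l\rangle=X(k,l)$, and let $M$ be the Markov matrix $M(k,l)=(1+\theta X(k,l))/K$. Let $k$ be a uniform label and write $\xi=\xi_k$. For $0<\eta\le1$ we define observations $O_t$ of $k$, together with
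\[
q_t=q_t(\eta)=\frac{\E\|\E[\xi\mid O_t]\|^2}{K-1}.
\]
\begin{itemize}
\item $O_0$ equals $k$ with probability $\eta$, and is otherwise an independent uniform label.
\item If $\theta\ne0$, then given $k$, $O_{t+1}$ is a Poisson process with intensity $\nu_k=d\sum_lM(k,l)\,\mathrm{Law}(O_t\mid l)$. Thus $O_t$ is a Galton--Watson tree with noisy labels at depth $t$.
\item If $\theta=0$, then $O_{t+1}=\sqrt{sq_t}\,\xi+\zeta$ with $\zeta$ an independent standard Normal vector. This is the state evolution of AMP.
\end{itemize}
Finally, set $q_*=\inf_{0<\eta\le1}\limsup_{t\to\infty}q_t(\eta)$.

\begin{Theorem}\label{efficient}
Fix $K\ge2$ and $\theta\in(-1/(K-1),1)$.
\begin{itemize}
\item[(a)] If $s>1$, then $q_*\ge1-1/s$. For every $\varepsilon>0$ there is a randomized estimator, computed with $n^{C(K,s,\theta,\varepsilon)}$ arithmetic operations, such that
\[
\limsup_{n\to\infty}\mathcal R_n(\hat X)\le1-q_*^2+\varepsilon .
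\]
\item[(b)] If $K=2$, then for every $s>0$,
\[
\lim_{n\to\infty}\ \inf_{\hat X}\mathcal R_n(\hat X)=1-q_*^2,
\]
where the infimum is over all estimators. The limit is below 1 if and only if $s>1$, that is, $n(\mu_{\rm in}-\mu_{\rm out})^2>2(v_{\rm in}+v_{\rm out})$.
\end{itemize}
\end{Theorem}

The estimator $\hat X_{ij}$ is a multilinear polynomial of degree $O(\log n)$. It sums products of weights over copies of finitely many graphs. Each graph contains two bounded trees, rooted at $i$ and $j$, which carry out belief propagation. Paths of logarithmic length extend their leaves and join them to each other, and these paths take the place of an initial clustering. The sums are evaluated by color coding \cite{AYZ}, following \cite{HS,DHS}; see \cite{HLMM} for another use of it on graphs with few branch vertices.

When $K=2$ and $\theta=0$, the guarantee also holds for every fixed labeling. It suffices to multiply $B_{ij}$ by $\epsilon_i\epsilon_j$ for independent random signs, and to undo the signs in the output.

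\section{Missing edge}
In \cite{Qing}, the observed array is $\mathcal A\odot\hat A$. Here $\hat A=A+W$ includes centered noise $W$, and $\mathcal A$ is a random $0$--$1$ array. When all entries of $A$ and $W$ are independent, the noise only enlarges the variance bound. The array $\mathcal A$ may have any law, with dependent entries and with dependence on the parameters.

\begin{Corollary}\label{missing}
Let the law of $\hat A$ range over $\mathcal D_{a,b}(\Omega)$, and let $\mathcal A$ be independent of $\hat A$ and of $Y$. Suppose that $\mathcal A$ is observed, or that $a=0$. Then the risk equalities and inequalities of Theorems \ref{main} and \ref{discrete} hold with $\mathcal A\odot\hat A$ and $\mathcal A\odot Y$ in place of $A$ and $Y$.
\end{Corollary}

\section{Conclusions}
Under an affine bound on second moments, the distribution-free class and SBM admit the same squared-error guarantees. They also admit the same error probabilities and misclassification rates, up to absolute constants. For two symmetric communities at constant signal-to-noise ratio, the optimal guarantee can be approached in polynomial time.

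Three questions remain. We do not have an exact risk formula for general non-affine bounds when the means take more than two values. Our efficient estimator assumes a planted partition with known parameters, and general connectivity matrices are open. Finally, its running time has an exponent that depends on $\varepsilon$, so a practical algorithm with the same guarantee would be valuable.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{compare}}
\begin{proof}
We replace one entry at a time, as in the invariance principle \cite{MOO}. Take $Y$ independent of $A$, and index the entries by $1,\ldots,N$ in the order given by the definition of the class. The conditional second moments have deterministic bounds, so every multilinear expression below is square integrable. For each $j$, write
\[
f(A_1,\ldots,A_{j-1},x,Y_{j+1},\ldots,Y_N)-g=\alpha+(x-\Omega_j)\beta ,
\]
where $\alpha$ and $\beta$ depend only on $A_1,\ldots,A_{j-1},Y_{j+1},\ldots,Y_N$. Condition on these variables. At $x=A_j$, the expected squared norm is at most $\|\alpha\|^2+V_j\|\beta\|^2$. At $x=Y_j$, it equals this quantity. Taking expectations and chaining the inequalities for $j=N,\ldots,1$ proves the lemma.
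\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
The polynomial $\tilde\delta$ is multilinear and agrees with $\delta$ on $\{a,b\}^{\mathcal E}$. Lemma \ref{compare} bounds its risk by that of $\delta(Y)$. The bound is attained because the law of $Y$ belongs to the class. Conversely, an estimator for the class restricts to an estimator on $\{a,b\}^{\mathcal E}$, whose risk at $(\Omega,g)$ is at most the supremum over the class. Neither construction depends on $(\Omega,g)$, so the remaining statements follow.
\end{proof}

\subsection{Proof of Lemma \ref{round}}
\begin{proof}
Let $\pi$ be a probability on $\mathcal G$, and let $u,g$ be independent with law $\pi$. Then
\[
\E\,\mathcal L(u,g)=2\,\E\|\varphi(g)-\E\varphi(g)\|^2\le2\,\E\|x-\varphi(g)\|^2 .
\]
Consider the finite game with payoff $\mathcal L(u,g)-2\|x-\varphi(g)\|^2$. Every mixed strategy for $g$ has a reply with payoff at most zero. By von Neumann's minimax theorem, some mixed strategy for $u$ has payoff at most zero against every $g$. These strategies form a nonempty polytope, defined by fixed linear forms with bounds continuous in $x$. Its point of least norm is a measurable choice of $p_x$.
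\end{proof}

\subsection{Proof of Lemma \ref{embed}}
\begin{proof}
Let $U_{z,i}$ be the uniform distribution on the class of $z$ containing $i$, and put
\[
\mathcal L(z,z')=\frac1{2n}\sum_i\|U_{z,i}-U_{z',i}\|_1 .
\]
This loss is of negative type, since $|x-y|=\|\mathbf 1_{[0,x]}-\mathbf 1_{[0,y]}\|_{L^2}^2$ for $x,y\ge0$. Let $n_k$ and $n'_l$ be the class sizes and $n_{kl}$ the sizes of the intersections. Then
\[
1-\mathcal L(z,z')=\frac1n\sum_{k,l}n_{kl}w_{kl},\qquad w_{kl}=\frac{n_{kl}}{\max(n_k,n'_l)} .
\]
The matrix $w$ has row and column sums at most 1, so it is a convex combination of partial matchings. With $e=\err(z,z')$, this gives $1-\mathcal L\le1-e$.

For the other direction, add empty classes and relabel so that the best matching is the identity, reading $0/0$ as $0$. Then $\sum_kn_{kk}=n(1-e)$ and $\sum_k\max(n_k,n'_k)\le\sum_k(n_k+n'_k-n_{kk})=n(1+e)$. The Cauchy--Schwarz inequality applied to the diagonal terms gives
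\[
1-\mathcal L\ge\frac{(1-e)^2}{1+e}\ge1-3e .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{discrete}}
\begin{proof}
Lemma \ref{round}, Lemma \ref{compare} and Jensen's inequality give, in turn,
\[
\E\,\mathcal L(\hat g,g)\le2\,\E\|\tilde f(A)-\varphi(g)\|^2\le2\,\E\|f(Y)-\varphi(g)\|^2\le2\,\E\,\mathcal L(\delta(Y),g).
\]
For Case (I), let the vectors $\varphi(u)$ be orthogonal with squared norm $1/2$. For Case (II), use Lemma \ref{embed}.

For sharpness, take a single pair, $a=0$, $b=1$, and $g=\Omega\in\{p,1-p\}$ with $p<1/2$. Reading $Y$ gives error probability $p$. Now let $A=1/2$ with probability $4p(1-p)$. Otherwise let $A=\frac12\pm\frac1{2(1-2p)}$, with the sign of $\Omega-\frac12$. Then $\E A=\Omega$ and $\Var(A)=p(1-p)$. The two laws share an atom of mass $4p(1-p)$, so every rule errs with probability at least $2p(1-p)$ under one of them. Let $p\to0$.
\end{proof}

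Since $2p(1-p)>p$, this example also shows that no randomized preprocessing can turn every member of the class into the two-point network.

\subsection{Proof of Proposition \ref{unique}}
\begin{proof}
Example \ref{twomeans} gives a pair of laws on a common two-point set with the same means and variances. Every function on two points is affine. So the Bayes risk of that pair is the best risk of an affine estimator, which depends only on the moments. By maximality, the posterior mean under $(\mathcal F_0,\mathcal F_1)$ is almost surely affine in the observation, for every prior with full support.

Let $u$ be the posterior mean for the uniform prior. It is not constant, so the observation is an affine function of $u$. For the prior with mass $2/3$ at $j=1$, the posterior mean is $2u/(1+u)$, and this must also be affine in $u$. A strictly concave function meets an affine function in at most two points. Hence $u$, and with it the observation, takes at most two values.
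\end{proof}

\subsection{Proof of Theorem \ref{efficient}(a)}
Our estimator will be multilinear in $B$ for each value of its internal randomness. We apply Lemma \ref{compare} given that randomness and the labels. We may therefore assume that, given the labels, the $B_e$ are independent with
\begin{equation}\label{moments}
\E B_e=X_e,\qquad \E B_e^2=X_e^2+\tfrac ns(1+\theta X_e).
\end{equation}
Set $L=\lceil2\log n/\log s\rceil$, so that $s^L\ge n^2$. Fix $\eta\in(0,1)$ with $K\eta^2\le(s-1)(1-\eta)$. We compose kernels by $(U*U')(k,l)=K^{-1}\sum_yU(k,y)U'(y,l)$. Then
\begin{equation}\label{conv}
X*X=X,\qquad 1*X=X*1=0,\qquad 1*1=1,\qquad K^{-1}\sum_yX(k,y)h(y)=h^\circ(k).
\end{equation}

\paragraph{Step 1: graph polynomials.}
Fix $t\ge0$. A \emph{shape} is an ordered rooted tree of depth at most $t$, in which some vertices at depth exactly $t$ are marked. To each marked vertex we attach a path of length $L$, called a \emph{tail}, whose far end is a \emph{tip}. A \emph{diagram} $H$ consists of two disjoint shapes with their tails, together with paths of length $L$, called \emph{bridges}, joining some pairs of distinct tips. Each pair has at most one bridge. Tails and bridges are the \emph{long paths}. The tips and the vertices of the shapes are the \emph{skeleton vertices}.

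The shapes and the bridged pairs do not depend on $n$. Below, $C$ denotes constants that may depend on them and on $K$, $s$ and $\theta$.

Fix $i\ne j$. Let $T_H$ be the average of $\prod_{e\in E(H)}B_{\phi(e)}$ over injections $\phi:V(H)\to[n]$ that send the two roots to $i$ and $j$.

Let $H,H'$ have $v,v'$ non-root vertices. The coincidences between two independent uniform injections form a partial bijection $\psi$ between non-root vertices; corresponding roots always coincide. If $\psi$ matches $r$ pairs, its probability is
\[
\mathbb P(\psi)=\frac{(n-2-v)_{v'-r}}{(n-2)_{v'}}=n^{-r}\big(1+O(L^2/n)\big),
\]
where $(x)_m$ is a falling factorial. Expanding (\ref{moments}) on the common edges gives
\begin{equation}\label{expand}
\E[T_HT_{H'}]=\sum_{\psi,S}\mathbb P(\psi)\,(n/s)^{|S|}\,w(\psi,S).
\end{equation}
Here $S$ ranges over sets of edges of $H$ that $\psi$ identifies with edges of $H'$. To define $w$, glue $H$ and $H'$ along $\psi$ and the roots. Keep each edge of $S$ once, with kernel $1+\theta X$. Keep every other edge of either graph, with kernel $X$. Then $w(\psi,S)$ is the expected product of the kernels on this multigraph under i.i.d.\ uniform labels.

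Call $(\psi,S)$ \emph{principal} if $\psi$ consists, at each of the two roots, of an isomorphism between rooted subtrees containing no tip, and $S$ consists of all edges of these subtrees.

\begin{Lemma}\label{diagram}
The absolute values of the terms in (\ref{expand}) sum to at most $(CL)^C$, and
\[
\E[T_HT_{H'}]=\sum_{(\psi,S)\ \mathrm{principal}}s^{-|S|}w(\psi,S)+o(1).
\]
\end{Lemma}
\begin{proof}
Let $J\subseteq H$ have edge set $S$, and as vertices the two roots and the $r$ matched vertices. Let $c$ be the number of components of $J$ without a root. Let $\beta$ be the number of long paths of $H$ contained in $J$.

\emph{The power of $n$.} Every cycle of $H$, and every path between its roots, contains a whole bridge. Delete from $J$ one edge of each of these $\beta$ long paths. What remains is a forest on $r+2$ vertices with at least $c+2$ components. Hence $|S|-\beta\le r-c$. Also $|S|\ge\beta L$, and therefore
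\begin{equation}\label{power}
n^{-r}(n/s)^{|S|}\le n^{\beta-c}s^{-\beta L}\le n^{-\beta-c}.
\end{equation}

\emph{The number of terms.} A connected subgraph of $H$ meets each long path in at most two subpaths. So $J$ is a union of at most $C(c+1)$ paths, counting single vertices as paths. A directed path in a diagram is determined by its ends and by the sequence of skeleton vertices it visits, so there are at most $CL^2$ of them. The pair $(\psi,S)$ is determined by the paths covering $J$ and their images. Thus at most $(CL)^{C(c+1)}$ terms have a given value of $c$.

\emph{The weight.} Call a vertex of the glued multigraph special if it comes from a skeleton vertex of either diagram, or if it is a vertex of $J$ with degree at most one in $J$. There are at most $C(c+1)$ special vertices, each of degree at most $C$. All other vertices have degree two, and every component contains a root. So the edges split into at most $C(c+1)$ chains with special ends. By (\ref{conv}), averaging the interior labels of a chain gives a kernel $\alpha+\alpha'X$ with $|\alpha|,|\alpha'|\le1$. Its entries are at most $K$ in absolute value. Hence $|w|\le K^{C(c+1)}$.

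By these bounds and (\ref{power}), the terms with $\beta+c\ge1$ have total absolute value at most
\[
\sum_{c\ge0}(CL)^{C(c+1)}n^{-\max(c,1)}=o(1).
\]
If $\beta=c=0$, then $J$ consists of two rooted trees of depth less than $t+L$. Their images contain no tip, because tips are at distance at least $t+L$ from the roots. These are therefore exactly the principal terms. They have $|S|=r$ and total absolute value at most $(CL)^C$. Replacing $\mathbb P(\psi)$ by $n^{-r}$ in them costs $o(1)$.
\end{proof}

\paragraph{Step 2: a recursion for the principal terms.}
A \emph{weighted shape} is a shape together with a function of the labels of its tips. Let $\mathcal V_0$ be the space of functions $h:[K]\to\R$. We read $h$ as the sum of two weighted shapes: an unmarked root with weight $\bar h$, and a marked root with weight $\eta h$ evaluated at the label of its tip. Put
\[
\mathcal V_{t+1}=\bigoplus_{p\ge0}\mathcal V_t^{\otimes p}.
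\]
The tensor $F_1\otimes\cdots\otimes F_p$ stands for a new root whose children carry $F_1,\ldots,F_p$, with the weights multiplied. Each element of $\mathcal V_t$ thus expands into a finite sum of weighted shapes.

For a weighted shape $F$ with its tails, let $m_F(k)$ be the expectation of its weight times the product of $X$ over its edges, given that the root has label $k$. For two weighted shapes, consider each isomorphism between rooted subtrees containing no tip. Glue along it as in Step 1, with $S$ the edge set of the subtree. Let $\kappa_{F,F'}(k)$ be the sum, over these isomorphisms, of $s^{-|S|}$ times the expected product of kernels and weights, given root label $k$. Extend $m$ linearly and $\kappa$ bilinearly.

On $\mathcal V_0$, two tails can share their first $j$ edges for $0\le j<L$. By (\ref{conv}),
\begin{equation}\label{base}
m_h=\bar h+\eta h^\circ,\qquad
\kappa_{h,h'}=m_hm_{h'}+\eta^2\sum_{j=1}^{L-1}s^{-j}M^j\big(h^\circ\,(h')^\circ\big).
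\end{equation}
For $F=F_1\otimes\cdots\otimes F_p$ and $F'=F'_1\otimes\cdots\otimes F'_{p'}$, decomposing at the root gives
\begin{equation}\label{rec}
m_F=\prod_um_{F_u}^\circ,\qquad
\kappa_{F,F'}=\sum_{\mathcal M}\ \prod_{(u,u')\in\mathcal M}\frac{M\kappa_{F_u,F'_{u'}}}{s}
\prod_{u\text{ unmatched}}m^\circ_{F_u}\prod_{u'\text{ unmatched}}m^\circ_{F'_{u'}},
\end{equation}
where $\mathcal M$ ranges over partial matchings between $[p]$ and $[p']$.

Define $\kappa^*$ by the same recursion, started from $\kappa^*_{h,h'}(k)=\E[h(O_0)h'(O_0)\mid k]$. Note that $m_h(k)=\E[h(O_0)\mid k]$, and that neither $m$ nor $\kappa^*$ depends on $n$. The next lemma shows that a tail is at least as useful as a noisy label.

\begin{Lemma}\label{dominate}
For all $t$ and $k$, we have $0\preceq\kappa(k)\preceq\kappa^*(k)$ as quadratic forms on $\mathcal V_t$.
\end{Lemma}
\begin{proof}
For $t=0$, Equation (\ref{base}) and the choice of $\eta$ give
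\[
0\le\kappa_{h,h}(k)-m_h(k)^2\le\frac{K\eta^2}{s-1}\,\overline{(h^\circ)^2}\le(1-\eta)\,\overline{(h^\circ)^2}\le\Var(h(O_0)\mid k).
\]
For the induction step, let $\Gamma_k=(M\kappa)(k)/s$. Define a linear map $\nabla_k^j:\mathcal V_{t+1}\to\mathcal V_t^{\otimes j}$ by
\[
\nabla_k^j(F_1\otimes\cdots\otimes F_p)=\sum_{u_1,\ldots,u_j\text{ distinct}}F_{u_1}\otimes\cdots\otimes F_{u_j}\prod_{u\notin\{u_1,\ldots,u_j\}}m^\circ_{F_u}(k).
\]
Grouping the matchings in (\ref{rec}) by size gives
\begin{equation}\label{fock}
\kappa_{F,F'}(k)=\sum_{j\ge0}\frac1{j!}\,\Gamma_k^{\otimes j}\big(\nabla_k^jF,\nabla_k^jF'\big).
\end{equation}
The same formula holds for $\kappa^*$, with $\Gamma_k^*=(M\kappa^*)(k)/s$. Since $M$ has nonnegative entries, $0\preceq\Gamma_k\preceq\Gamma_k^*$. Tensor powers preserve these inequalities.
\end{proof}

\paragraph{Step 3: approximating belief propagation.}
For $F=(F_1,\ldots,F_{K-1})\in\mathcal V_t^{K-1}$, define the square matrices
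\[
D_F=K^{-1}\sum_km_F(k)\xi_k^\top,\qquad \Sigma_F=\big(\overline{\kappa^*_{F_u,F_{u'}}}\big)_{u,u'} .
\]
By (\ref{conv}), $m_F^\circ(k)=D_F\xi_k$.

\begin{Lemma}\label{approx}
For each $t$, the pair $(q_tI,q_tI)$ lies in the closure of $\{(D_F,\Sigma_F):F\in\mathcal V_t^{K-1}\}$. Moreover, $q_{t+1}\ge sq_t/(1+sq_t)$.
\end{Lemma}
\begin{proof}
Let $\hat\xi_t=\E[\xi\mid O_t]$. The symmetric matrix $\E\hat\xi_t\xi^\top=\E\hat\xi_t\hat\xi_t^\top$ commutes with the irreducible action of label permutations on $\R^{K-1}$. It therefore equals $q_tI$. For $t=0$, take $F=\hat\xi_0$, viewed as a function of $O_0$. Here $q_0=\eta^2>0$.

\emph{The case $\theta=0$.} Take $F\in\mathcal V_t^{K-1}$ and a polynomial map $h:\R^{K-1}\to\R^{K-1}$. Put $\Gamma=\Sigma_F/s$ and $h_\Gamma(x)=\E h(x+\Gamma^{1/2}\zeta)$. Let $F^+\in\mathcal V_{t+1}^{K-1}$ be $h_\Gamma(F)$, with each monomial read as a tensor product in any order. On $F^+$, the map $\nabla_k^j$ takes the $j$th derivative of $h_\Gamma$ at $D_F\xi_k$. Thus (\ref{fock}) is Parseval's identity for the Hermite expansion, and
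\[
D_{F^+}=\E\,h(U)\xi^\top,\qquad\Sigma_{F^+}=\E\,h(U)h(U)^\top,\qquad U=D_F\xi+\Gamma^{1/2}\zeta .
\]
For fixed $h$, these expressions are continuous in $(D_F,\Sigma_F)$. By induction we may pass to the limit $U=q_t\xi+\sqrt{q_t/s}\,\zeta$, which is a positive multiple of $O_{t+1}$. Its law has exponential moments, so polynomials are dense in its $L^2$ space. Letting $h(U)$ tend to $\hat\xi_{t+1}$ completes the induction.

\emph{The case $\theta\ne0$.} We construct linear maps $\Phi_t:\mathcal V_t\to L^2(O_t)$ with dense range such that
\begin{equation}\label{realize}
\E[\Phi_tF\mid k]=m_F(k),\qquad\E[\Phi_tF\,\Phi_tF'\mid k]=\kappa^*_{F,F'}(k).
\end{equation}
Approximating the coordinates of $\hat\xi_t$ then gives the first claim. Set $\Phi_0h=h(O_0)$.

For the induction step we use multiple Poisson integrals; see \cite{LP}. Let $\bar\nu=K^{-1}\sum_k\nu_k$, and for $h\in L^2(O_t)$ put
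\[
\Psi(h)=e^{-\bar\nu(h)}\prod_{x\in O_{t+1}}(1+h(x)).
\]
The Poisson generating functional gives
\begin{equation}\label{gen}
\E[\Psi(h)\Psi(h')\mid k]=\exp\big\{(\nu_k-\bar\nu)(h)+(\nu_k-\bar\nu)(h')+\nu_k(hh')\big\}.
\end{equation}
Let $\mathcal I(h_1,\ldots,h_p)$ be the coefficient of $z_1\cdots z_p$ in $\Psi\big(\sum_uz_uh_u/(d\theta)\big)$. Define
\[
\Phi_{t+1}(F_1\otimes\cdots\otimes F_p)=\mathcal I(\Phi_tF_1,\ldots,\Phi_tF_p).
\]
By the definition of $\nu_k$ and the identity $d\theta^2=s$,
\[
\frac{(\nu_k-\bar\nu)(\Phi_tF)}{d\theta}=m_F^\circ(k),\qquad
\frac{\nu_k(\Phi_tF\,\Phi_tF')}{(d\theta)^2}=\frac{(M\kappa^*_{F,F'})(k)}{s}.
\]
Comparing coefficients in (\ref{gen}) now yields the recursion (\ref{rec}) for $m$ and $\kappa^*$, and hence (\ref{realize}). The comparison is justified because $\E\prod_x(1+|h(x)|)(1+|h'(x)|)$ is finite.

The same calculation shows that $\mathcal I$ is continuous in its arguments in $L^2$. The observation $O_t$ takes countably many values. By induction, the closed range of $\Phi_{t+1}$ contains $\mathcal I(\mathbf 1_{x_1},\ldots,\mathbf 1_{x_p})$ for all values $x_1,\ldots,x_p$, with repetitions allowed. Let $N_x$ be the number of points of $O_{t+1}$ at $x$. This function equals $(d\theta)^{-p}\prod_uN_{x_u}$ plus a polynomial of lower degree in the counts. So the closed range contains all polynomials in the counts. Any finitely many counts have exponential moments, so it contains all square-integrable functions of finitely many counts. These are dense in $L^2(O_{t+1})$.

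\emph{The lower bound on $q_{t+1}$.} In both cases, $O_{t+1}$ determines a vector with conditional mean $q_t\xi$ and average conditional covariance $q_tI/s$. This vector is $\sqrt{q_t/s}\,O_{t+1}$ when $\theta=0$, and $\mathcal I(\hat\xi_t)$, taken coordinatewise, otherwise. Its best scalar multiple estimates $\xi$ with mean squared error $(K-1)/(1+sq_t)$. Hence $1-q_{t+1}\le1/(1+sq_t)$.
\end{proof}

The increasing map $q\mapsto sq/(1+sq)$ has iterates that tend to $1-1/s$ from every positive start. The last inequality holds for every $\eta\in(0,1]$, so $q_*\ge1-1/s$.

\paragraph{Step 4: removing the labels of the tips.}
Let $\bar\kappa$ be the average of the forms $\kappa(k)$. On $\mathcal V_t\otimes\mathcal V_t$, define a linear form $\Lambda$ and a quadratic function $R$ by
\[
\Lambda(F\otimes F')=K^{-2}\sum_{k,l}m_F(k)m_{F'}(l)X(k,l),\qquad
R(G)=\bar\kappa^{\otimes2}(G,G)-2\Lambda(G)+K-1 .
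\]
Choose $t$ with $q_t^2\ge q_*^2-\varepsilon/2$. For $G_0=\sum_{u=1}^{K-1}F_u\otimes F_u$, Lemma \ref{dominate} gives
\[
R(G_0)\le\|\Sigma_F\|_F^2-2\|D_F\|_F^2+K-1 .
\]
By Lemma \ref{approx}, we can choose $F$, independently of $n$, so that the right side is at most $(K-1)(1-q_*^2+\varepsilon)$.

Permutations of $[K]$ act on $\mathcal V_0$, and hence on $\mathcal V_t\otimes\mathcal V_t$. The function $R$ is invariant under this action by (\ref{base}) and (\ref{rec}), and it is convex by Lemma \ref{dominate}. Let $G$ be the average of $G_0$ over all permutations. Then $R(G)\le R(G_0)$.

Expand $G$ as a finite sum over pairs of shapes. Each pair has a weight that is a function of the tip labels and is invariant under permutations of $[K]$. Such a function depends only on which labels coincide. It can therefore be written as a multilinear polynomial in the values of $X$ on pairs of tips. For each monomial, join the corresponding pairs of tips by bridges. This gives finitely many diagrams $H$, with coefficients $c_H$ that do not depend on $n$. Set
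\[
f_{ij}=\sum_Hc_HT_H .
\]
This multilinear polynomial depends only on the observed array $B$.

In a principal term, no vertex of a bridge is matched. By (\ref{conv}), averaging over the interior of a bridge gives $X$ at its two ends, which restores the weights in $G$. What remains consists of two glued trees with independent labels. Lemma \ref{diagram} therefore gives $\E f_{ij}^2=\bar\kappa^{\otimes2}(G,G)+o(1)$. The same averaging in a single diagram gives $\E[f_{ij}X_{ij}]=\Lambda(G)$. Since $\E X_{ij}^2=K-1$,
\begin{equation}\label{risk}
\E(f_{ij}-X_{ij})^2=R(G)+o(1)\le(K-1)(1-q_*^2+\varepsilon)+o(1).
\end{equation}

\paragraph{Step 5: evaluation.}
Let $H$ have $v=O(\log n)$ non-root vertices; if $v=0$, then $T_H=1$. Color the nodes other than $i,j$ independently and uniformly with $v$ colors. An injection uses every color with probability $p_v=v!/v^v\ge e^{-v}$. Define $\hat T_H$ by keeping only these injections in $T_H$ and dividing by $p_v$. It is multilinear in $B$, and its average over the coloring is $T_H$.

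The second moment of $\hat T_H$ is given by (\ref{expand}), with each term multiplied by $p_v^{-2}$ times a probability. By Lemma \ref{diagram} it is at most $e^{2v}(CL)^C$. The average over $\lceil ne^{2v}\rceil$ independent colorings therefore differs from $T_H$ by $o(1)$ in mean square. Let $\hat X_{ij}$ be $f_{ij}$ with each $T_H$ replaced by this average. It satisfies the bound in (\ref{risk}).

It remains to compute $\hat T_H$. For each set of colors and each pair of nodes, compute the total weight of walks between the nodes whose interior uses each of these colors exactly once. Recursion on the set of colors does this in $O(2^vn^3)$ operations. Then sum over the images of the non-root skeleton vertices, with distinct colors, and over all ways to give $L-1$ of the remaining colors to each long path. Distinct colors force injectivity, and the sum has at most $n^CC^v$ terms. Since $v=O(\log n)$, the total cost over all colorings, diagrams and pairs is polynomial in $n$. \qed

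\subsection{Proof of Theorem \ref{efficient}(b)}
\begin{proof}
We use the following published results for $K=2$.
\begin{itemize}
\item Consider the SBM with edge probabilities $p_{\rm in},p_{\rm out}$ and $\bar p=(p_{\rm in}+p_{\rm out})/2$. Suppose that $n\bar p(1-\bar p)\to\infty$ and $n(p_{\rm in}-p_{\rm out})^2/(4\bar p(1-\bar p))\to s$. Then the Bayes mean squared error for $X_{ij}$ tends to $1-q^2$, where $q$ is the largest fixed point of the recursion for $q_t$ with $\theta=0$. The map in this recursion is increasing and strictly concave, and $q=0$ for $s\le1$ \cite[Theorem 1.4 and Section 3.2]{DAM}. Hence $q=q_*$.
\item For $\theta\ne0$, the limit $\lim_tq_t(\eta)$ exists and is the same for all $0<\eta\le1$ \cite[Theorem 1]{YP}. It is zero when $s\le1$ \cite{EKPS,MNS15}.
\end{itemize}
The upper bound follows from part (a) when $s>1$, and from the zero estimator when $s\le1$. For the lower bound it suffices to exhibit one member of the class.

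If $\theta=0$, take the two-point network with values $\pm\sqrt{1+n/s}$. It is an SBM with $\bar p=1/2$ and $n(p_{\rm in}-p_{\rm out})^2=n/(1+n/s)\to s$, so the first result applies.

If $\theta\ne0$, take independent counts $N_e\sim\mathrm{Poisson}(d(1+\theta X_e)/n)$ and put $B_e=(n\theta/s)N_e-1/\theta$. These weights satisfy (\ref{moments}). We use the local argument of \cite{MNS15}. Fix $t\ge1$, and let $U$ be the set of nodes at distance less than $t$ from $i$ or $j$ in the multigraph $N$. Reveal all labels outside $U$, which can only reduce the Bayes risk. The posterior of the labels in $U$ is proportional to
\[
\prod_{e\text{ meets }U}(1+\theta X_e)^{N_e}\cdot\exp\Big(-\frac{d\theta}{n}\sum_{e\text{ meets }U}X_e\Big).
\]
The size of $U$ is bounded in probability. Uniformly over the candidate labels in $U$, the exponent is
\[
O\Big(\frac{|U|}{n}\Big(|U|+\Big\|\sum_{u\in[n]}\xi_{\ell(u)}\Big\|\Big)\Big),
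\]
which tends to zero in probability. By breadth-first exploration, the two labeled neighborhoods of depth $t$ converge in total variation to independent Poisson$(d)$ Galton--Watson trees, with labels propagated by $M$. The posterior mean of $X_{ij}$ therefore converges in law to the product of two independent copies of $\E[\xi\mid O_t]$ with $\eta=1$. It is bounded, so the Bayes risk given the revealed labels tends to $1-q_t(1)^2$. Letting $t\to\infty$ and using the second result completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{missing}}
\begin{proof}
Condition on $\mathcal A$. If it is observed, apply (\ref{ext}) to the estimator as a function of the observed pairs. If $a=0$, then $\mathcal A\odot Y\in\{0,b\}^{\mathcal E}$. The map $x\mapsto\tilde\delta(\mathcal A\odot x)$ is then multilinear, equals $\delta(\mathcal A\odot Y)$ at $x=Y$, and can be evaluated at $\hat A$ from the observed array alone. In both cases Lemma \ref{compare} applies. Averaging over $\mathcal A$, the proofs of Theorems \ref{main} and \ref{discrete} go through unchanged.
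\end{proof}
\end{document}
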